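# Dual Constrained Single Machine Sequencing With Few Job Types: Polynomial, Subexponential, and Nearly Exponential Cases

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider minimizing the total weighted completion time of $n$ jobs with release dates and deadlines on one machine when the jobs fall into $k$ types. Jobs of one type share a processing time and a weight but have individual time windows. A type is nested if one of its windows lies strictly inside another. We solve the problem in $n^{O(k)}$ time if at most one type is nested, and in $n^{O(k\sqrt n)}$ time if two are. The algorithm rests on a planar graph hidden in an optimal schedule. Both thresholds are sharp, even for equal processing times. With any two fixed distinct nonnegative integer weights, the problem is strongly NP-hard, and the exponential time hypothesis excludes time $2^{o(\sqrt n)}$. With any three, the hypothesis excludes time $2^{o(n/\log^3 n)}$.**

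***Note to Practitioners*—Many shops make a few products against many individually dated orders. For a fixed number of products, optimal sequencing takes polynomial time if, within each product, an order that arrives later is never due earlier. We show that one product can be exempted from this rule, whereas a second and a third exemption each raise the worst-case effort sharply. The algorithm has large constants in its exponent and has not been tested computationally.**

***Index Terms*—Computational complexity, dynamic programming, planar separators, scheduling, weighted completion time (WCT).**

## I. Introduction

ORDERS for the same product usually need the same machine time and carry the same holding cost. Only their dates differ. We ask how much this helps in the dual constrained problem of Pan and Shi [13].

Each job $j\in\mathcal J=\{1,\ldots,n\}$ has a release date $r_j\ge0$, a processing time $p_j>0$, a deadline $\bar d_j$, and a weight $w_j\ge0$. Write $S_j$ for its start time and $C_j=S_j+p_j$ for its completion time. The problem $1|r_j,\bar d_j|\sum w_jC_j$ is

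$$
(\mathbf{WCT})\qquad
\begin{aligned}
\min\ &\textstyle\sum_j w_jC_j\\
\text{s.t. }&r_j\le S_j,\quad C_j\le\bar d_j&&\forall j\\
&C_i\le S_j\ \text{ or }\ C_j\le S_i&&\forall i\ne j.
\end{aligned}
$$

A *type* consists of all jobs with a given pair $(p_j,w_j)$. It is *nested* if it contains jobs $i,j$ with $r_i<r_j$ and $\bar d_j<\bar d_i$, and *agreeable* otherwise. Let $k$ be the number of types and $\nu$ the number of nested types. If either kind of date is absent, then $\nu=0$. Thus $\nu$ counts the types on which the two kinds of constraints interact. How does the difficulty of WCT grow with $\nu$?

Exact methods for WCT include dynamic programming [7] and branch and bound [13]. Dynamic programming over subsets takes $3^n n^{O(1)}$ time [15], or $2^n n^{O(k)}$ time with $k$ types. The case of one type is polynomial [6], [16], and so is the case of equal processing times without deadlines [2]; see [9] for a survey. For two processing times and integer dates, feasibility is polynomial if the shorter time is 1 [14] and NP-complete otherwise, as shown by Elffers and de Weerdt [4]. Their reduction has quadratic size, so it excludes time $2^{o(\sqrt n)}$ under the exponential time hypothesis (ETH) [8]. We know of no earlier $2^{o(n)}$ algorithm even for this feasibility problem. The subexponential algorithm in [12] concerns a different setting, that of unit jobs with precedence constraints.

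Table I gives our answer. Its lower bounds hold with $k=\nu$ and equal processing times. Feasibility is then easy, so the difficulty comes from the objective.

**TABLE I. Complexity of WCT With $k$ Types**

| Nested types | Upper bound | Hardness | Time excluded by ETH |
|---|---|---|---|
| $\nu\le1$ | $n^{O(k)}$ (Theorem 6) | | |
| $\nu=2$ | $n^{O(k\sqrt n)}$ (Theorem 6) | strongly NP-hard | $2^{o(\sqrt n)}$ (Theorem 11) |
| $\nu=3$ | $2^n n^{O(k)}$ (standard) | strongly NP-hard | $2^{o(n/\log^3 n)}$ (Theorem 12) |

Several tools are borrowed. Job sets described by a range of release dates and a bound on the deadline appear in Baptiste's dynamic programs [1], [2]. The use of planar separators for subexponential algorithms goes back to Lipton and Tarjan [10], [11]. The contrast between two and three types resembles that between graphs with two and three pushdown stores [5]. From [4] we take pairs of inner and outer jobs, fixed separator jobs, and a unit delay that travels between separators. In [4], unequal processing times keep the jobs in their intended places. With equal processing times the objective must do so, and we prove that it does by constructing Lagrange multipliers.

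Section II derives the planar structure from a dominance condition, and Section III presents the algorithm. Section IV encodes exact cover in WCT. Section V lays out the encoding in time and proves the lower bounds. Section VI concludes. Running times count arithmetic operations and comparisons, and $n\ge2$ throughout.

## II. Dominance Condition and Planarity

### A. Orderly Schedules

Number the jobs by nondecreasing deadline, breaking ties by nondecreasing release date. Call a schedule *orderly* if job $i$ precedes job $j$ whenever they have the same type, $i<j$, and $r_i\le S_j$.

Let $\Theta$ be the set of numbers $r_j+\sum_\tau a_\tau p_\tau$, where $j\in\mathcal J$, $p_\tau$ is the processing time of type $\tau$, and $a_\tau\in\{0,\ldots,n\}$. Then $|\Theta|\le n(n+1)^k$. The following is the usual interchange argument.

*Proposition 1:* A feasible instance has an optimal schedule that is orderly and has all start and completion times in $\Theta$.

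*Proof:* Start each job of an optimal sequence as early as possible. All times then lie in $\Theta$. Suppose that $i<j$ have the same type and $r_i\le S_j<S_i$. Interchange them. Since $\bar d_i\le\bar d_j$, the schedule stays feasible. The cost and the occupied intervals do not change, and $\sum_j jS_j$ increases. Hence, finitely many interchanges produce an orderly schedule. ■

Fix such a schedule for the rest of this section. Within an agreeable type, $i<j$ implies $r_i\le r_j\le S_j$, so the jobs appear in increasing order.

For a nested type, list the jobs in order of processing and form the *Cartesian tree* [18] of the list. Its root is the highest-numbered job. Its left and right subtrees are built in the same way from the sublists before and after the root. Let $V_j$ be the set of jobs in the subtree rooted at $j$.

A *box* is a set of the form

$$\{i\in\tau:\ a<r_i\le b,\ i\le c\}$$

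where $\tau$ is a type and $a,b$ may be infinite. There are at most $k(n+1)^3$ distinct boxes, including the empty one. They do not depend on the schedule.

*Lemma 2:* Every $V_j$ is a box.

*Proof:* The jobs of $V_j$ are consecutive in the list of their type $\tau$. Let $l$ and $u$ be the entries immediately before and after them. When they exist, these are ancestors of $j$, so $l,u>j$. Put $a=S_l$ and $b=S_u$, using $-\infty$ and $+\infty$ for missing entries. We claim that

$$V_j=\{i\in\tau:\ a<r_i\le b,\ i\le j\}.$$

Let $i\in V_j$. Then $i\le j$ and $r_i\le S_i<b$. If $l$ exists, then $i<l$ and $i$ follows $l$, so orderliness gives $r_i>a$.

Conversely, let $i$ belong to the right-hand side. It follows $l$ because $r_i>S_l$. It precedes $u$ because $i<u$ and $r_i\le S_u$. Hence $i\in V_j$. ■

### B. The Schedule Graph

Define a multigraph $\Gamma$ on $\mathcal J$. Its edges are those of the path through all jobs in order of processing, together with those of the Cartesian trees of the nested types.

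*Lemma 3:* Every vertex of $\Gamma$ has degree at most 5. If $\nu\le2$, then $\Gamma$ is planar.

*Proof:* A job has at most two path edges and three tree edges. Place the jobs on a line in order of processing. Draw the edges of one tree as semicircles above the line, and those of the other tree below it.

By induction, the edges of a tree do not cross. Indeed, the two subtrees of the root $j$ lie on opposite sides of $j$. If $c$ is the left child, the vertices of the tree strictly between $c$ and $j$ form the right subtree of $c$. Their edges stay inside that subtree or end at $c$, so none crosses $cj$. The right child is symmetric. ■

The *territory* of a job is the half-open interval from its start to the start of the next job. For the last job it is $[S_j,C_j)$. For $K\subseteq\mathcal J$, let $I(K)$ be the union of the territories of its jobs. Let $\partial K$ be the number of edges of $\Gamma$ with exactly one end in $K$. A *run* is a set of consecutively processed jobs.

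*Lemma 4:* If $\partial K\le q$, then $I(K)$ is a union of at most $q+1$ half-open intervals with ends in $\Theta$, and $K$ is a symmetric difference of at most $2k(q+1)$ boxes.

*Proof:* At most $q$ path edges leave $K$, so $K$ consists of at most $q+1$ runs. This proves the first assertion.

The jobs of an agreeable type $\tau$ in one run form a set $\{i\in\tau:c<i\le c'\}$, which is the symmetric difference of two boxes. Thus $2(q+1)$ boxes suffice for $K\cap\tau$.

For a nested type $\tau$, mark the root if it belongs to $K$. Mark any other vertex if exactly one of it and its parent belongs to $K$. At most $q+1$ vertices are marked. A job of $\tau$ belongs to $K$ exactly when its path to the root, ends included, has an odd number of marks. Therefore, $K\cap\tau$ is the symmetric difference of the boxes $V_j$ over the marked $j$. ■

## III. Dynamic Programming Algorithm

A *$q$-state* is a pair $(K,I)$ in which $K$ is a nonempty symmetric difference of at most $2k(q+1)$ boxes, and $I$ is a union of at most $q+1$ half-open intervals with ends in $\Theta$. For $q\ge1$, the number of $q$-states is at most

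$$\bigl(k(n+1)^3\bigr)^{2k(q+1)}\,|\Theta|^{2(q+1)}=n^{O(kq)}.\tag{1}$$

The algorithm below builds a schedule out of chronological order. It does not need to know $\Gamma$.

**Algorithm. Box Merging**

Step 0) Set $q:=5$ if $\nu\le1$, and $q:=\lceil78\sqrt n\rceil$ if $\nu=2$. List all $q$-states and give each the value $F:=\infty$.

Step 1) For every state $(\{j\},[a,b))$ with $r_j\le a$ and $a+p_j\le\min\{b,\bar d_j\}$, set $F(\{j\},[a,b)):=w_j(a+p_j)$.

Step 2) Process the states with $|K|\ge2$ by increasing $|K|$. Set
$$F(K,I):=\min\{F(K_1,I_1)+F(K_2,I_2)\}$$
over all pairs of $q$-states such that $K_1,K_2$ partition $K$ and $I_1,I_2$ partition $I$.

Step 3) If $\min_I F(\mathcal J,I)=\infty$, report infeasibility. Otherwise, recover a schedule of this value by backtracking. **STOP**.

A *hierarchy of width $q$* is a recursive splitting of $\mathcal J$ into two nonempty parts, down to single jobs, in which every part $K$ has $\partial K\le q$.

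*Lemma 5:* If $\nu\le2$, then $\Gamma$ has a hierarchy of the width chosen in Step 0).

*Proof:* A run without jobs of a nested type can be split arbitrarily into smaller runs, each with $\partial K\le2$. This settles $\nu=0$.

Let $\nu=1$. For a tree vertex $j$, let $W_j$ be the run of all jobs strictly between the entries $l,u$ in the proof of Lemma 2. At the root, $W_j=\mathcal J$. Only one tree edge can leave $W_j$, so $\partial W_j\le3$. Split off the jobs after $j$, leaving a run with $\partial K\le4$. Then split off $j$, for which $\partial\{j\}\le5$. Skip any split with an empty part. On each side of $j$ there remains either $W_c$ for a child $c$, or a run without jobs of the nested type. Continue recursively.

Let $\nu=2$. By the separator theorem [10], the vertices of an $m$-vertex planar graph can be partitioned into two sets of size at most $2m/3$ with no edge between them, and a separator of size at most $2\sqrt{2m}$. Order the first set recursively, then the second, and put the separator last. An edge leaving a prefix of this order either meets the separator or lies within the one set that the prefix divides. By Lemma 3, every prefix $K$ of the resulting order of $\mathcal J$ satisfies

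$$\partial K\le10\sqrt{2n}\sum_{i\ge0}(2/3)^{i/2}<78\sqrt n.$$

Removing the last job repeatedly gives the hierarchy. ■

*Theorem 6:* Box Merging solves WCT in $n^{O(k)}$ time if $\nu\le1$, and in $n^{O(k\sqrt n)}$ time if $\nu=2$.

*Proof:* By induction, every finite $F(K,I)$ is the cost of a feasible schedule of $K$ that uses the machine only during $I$.

Suppose that the instance is feasible. Take the schedule of Proposition 1 and the hierarchy of Lemma 5. By Lemma 4, $(K,I(K))$ is a $q$-state for every part $K$. Induction up the hierarchy gives $F(K,I(K))\le\sum_{j\in K}w_jC_j$. Hence, Step 3) returns an optimal schedule.

Storing $K$ as a set and $I$ as a list of maximal intervals, we can test any triple of states in polynomial time. The time bounds follow from (1). ■

Setting all weights to zero gives an algorithm for the problem of [4].

*Corollary 7:* With at most two distinct processing times, feasibility under arbitrary release dates and deadlines can be decided in $2^{O(\sqrt n\log n)}$ time.

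## IV. Encoding Exact Cover

### A. Preliminaries

An instance of exact cover consists of a universe $U$ and a family $\mathcal A$ of nonempty subsets. It asks whether some subfamily partitions $U$. Put $N=|U|+|\mathcal A|$. We use the following standard restriction.

*Proposition 8:* Exact cover is NP-hard, and has no $2^{o(N)}$ algorithm under ETH, even if each set has at most four elements and each element lies in at most seven sets.

*Proof:* Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$ algorithm [8]. Replace each variable by copies joined in a cycle of implications, so that each variable occurs at most three times [17]. The size remains $O(m)$.

Create an element for each variable $x$, clause $c$, and occurrence $(x,c)$. For each truth value of $x$, create the set consisting of $x$ and the occurrences made false by that value. For each $c$ and each nonempty set of its occurrences, create the set consisting of $c$ and those occurrences. An exact cover selects an assignment and covers the true occurrences of each clause by its clause set. Hence, it exists exactly when the formula is satisfiable. ■

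Fix integer weights $0\le\omega_0<\omega_1$, and possibly a third weight $\omega_2>\omega_1$. Let $\Omega$ be the largest of these weights and $\omega$ the smallest positive one. Put $v_c=\omega_c-\omega_0$. Implied constants may depend on the weights.

All jobs will have processing time 2, and all dates will be multiples of $1/\omega$. A final translation and multiplication by $\omega$ make the dates nonnegative integers.

### B. Slots, Tracks, and Switches

*Slots.* Cut the horizon into *slots* of length 2. A *stop* replaces three consecutive slots, beginning at time $t$, by two jobs of weight $\omega$ with windows $[t+1,t+3]$ and $[t+4,t+6]$. The horizon ends with a stop. A *bay* is a maximal sequence of consecutive remaining slots. Apart from the stop jobs, there will be exactly as many jobs as remaining slots.

A bay of $b$ slots offers $2b+1$ time units and holds at most $b$ jobs. By counting, it holds exactly $b$ in every feasible schedule. Its $i$th job therefore starts between 0 and 1 time units after the beginning of its $i$th slot. We say that the job *occupies* that slot with this *delay*. Jobs do not overlap precisely when the delays are nondecreasing along each bay.

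A job *ranges* from slot $a$ to slot $b$ if it is released at the beginning of $a$ and its deadline is one unit after the end of $b$. It can then occupy exactly the slots from $a$ to $b$, with any delay.

A *site* $z$ is a pair of adjacent slots, beginning at time $t(z)$. Sites are disjoint, and each lies to the left or to the right of a central stretch of the horizon. Every slot outside the sites receives a *filler*, which is a job of weight $\omega$ ranging over that slot alone.

*Tracks.* Each $e\in U$ has a *track* of sites $z_1,\ldots,z_T$, where $T$ is even. Odd-numbered sites are on the right and even-numbered sites on the left. Every site belongs to exactly one track.

For $1\le m<T$, *link* $m$ joins $z_m$ and $z_{m+1}$ and consists of two jobs of equal weight. For even $m$ the link is *light*, with weight $\omega_0$. For odd $m$ it is *heavy*, with weight $\omega_1$ or $\omega_2$. If $z$ is its left end and $z'$ its right end, then:

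- its *outer* job ranges from the first slot of $z$ to the second slot of $z'$;
- its *inner* job ranges from the second slot of $z$ to the first slot of $z'$.

Two more light jobs complete the track. One ranges over the first slot of $z_1$, and the other over both slots of $z_T$. The track thus has $2T$ jobs.

Each site $z$ is an end of exactly one heavy link, whose weight we denote by $\omega(z)$. The *nominal weight* of $z$ is $\omega_0+\omega(z)$. Its *gain* is $2(\omega(z)-\omega_0)$, which lies between 2 and $2\Omega$. This is the saving from putting the heavy job before the light one.

*Switches.* For each $A\in\mathcal A$ and $e\in A$, we designate a left site $z(e,A)$ on the track of $e$. We lower by 1 the release date of the inner job of its heavy link. That job can now occupy the first slot of $z(e,A)$, but only with delay 1.

The *span* of $A$ is a sequence of adjacent sites that begins with one of the sites $z(e,A)$ and contains them all. Let $\mu_A$ be its total nominal weight. If $z(e,A)=z_m$, let $\gamma(e,A)$ be the total gain of $z_m,\ldots,z_T$. We require

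$$\gamma(e,A)>|A|+\mu_A\qquad\forall e\in A.\tag{2}$$

Define the *price* of $A$ by

$$\pi_A=\sum_{e\in A}\gamma(e,A)-|A|.$$

Then $\mu_A<\pi_A\le8\Omega T$. The span is followed immediately by $b_A=\lceil(\pi_A-\mu_A)/\omega\rceil$ fillers and a stop. The release date of the last of these fillers is raised by

$$\theta_A=b_A-(\pi_A-\mu_A)/\omega\in[0,1).$$

The span and these fillers form the *switch* of $A$. Different switches, with their stops, must be disjoint.

The *base delay* of a slot is $\theta_A$ for the last slot of the switch of $A$, and zero otherwise. If the sites carry their nominal weights, raising all delays in this switch from their base values to 1 costs exactly $\mu_A+\omega(b_A-\theta_A)=\pi_A$.

*Multipliers.* Put $\Delta=8\Omega T$. We require numbers $h(z)$ with the following property.

**(H)** For every link of weight $\omega_0+v$, the function $h(z)+v\,t(z)$ takes the same value at both ends of the link. It exceeds that value by at least $\Delta$ at every site strictly between the ends.

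These numbers serve as multipliers for the constraints that each site holds two jobs. They enter only the analysis.

### C. Correctness of the Encoding

In the *base schedule*, every slot has its base delay and every site holds a light job followed by a heavy one. A left site holds the outer light job and the inner heavy job of its links. A right site holds the inner light job and the outer heavy job. At $z_1$ and $z_T$, the extra light jobs are used. This schedule is feasible. Let $Z_0$ be its cost.

*Lemma 9:* Assume (2) and (H). A feasible schedule of cost at most $Z_0-|U|$ exists if and only if $\mathcal A$ contains an exact cover.

*Proof:* Suppose that an exact cover is given. For each of its sets $A$, raise the delays in the switch of $A$ to 1. For each $e\in A$, rearrange the track of $e$ from $z_m=z(e,A)$ onward as follows:

- $z_m$ holds the inner heavy job and then the inner light job;
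- each subsequent right site holds the inner heavy job and then the outer light job;
- each subsequent left site holds the outer heavy job and then the inner light job.

The extra light job is again used at $z_T$. The schedule is feasible, and $A$ changes its cost by $\pi_A-\sum_{e\in A}\gamma(e,A)=-|A|$. The total cost is $Z_0-|U|$.

Conversely, consider a feasible schedule of cost $Z$. Fillers occupy their own slots, so each site holds two track jobs. Let $y_j$ be the site of track job $j$, and $y_j^0$ its site in the base schedule. Then $Z-Z_0=Z_1+Z_2+Z_3$, where

$$
\begin{aligned}
Z_1&=\sum_{\text{track jobs }j}w_j\bigl(t(y_j)-t(y_j^0)\bigr),\\
Z_2&=\sum_{\text{sites }z}2\bigl(\text{weight of the second job in }z-\omega(z)\bigr),\\
Z_3&=\sum_{\text{slots}}(\text{weight of the occupant})\,(\text{delay}-\text{base delay}).
\end{aligned}
$$

Every term of $Z_3$ is nonnegative.

Call a link job *stray* if its site is strictly between the ends of its link. Let $\rho$ be the number of stray jobs, and put $\varphi_j(z)=h(z)+(w_j-\omega_0)t(z)$. Each site holds two jobs in both schedules, so (H) gives

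$$Z_1=\sum_j\bigl(\varphi_j(y_j)-\varphi_j(y_j^0)\bigr)\ge\Delta\rho.\tag{3}$$

A track is *spoiled* if it owns a stray job or one of its sites holds a stray job. Otherwise it is *clean*. Spoiled tracks have at most $2T\rho$ sites in total.

Consider a clean track. Its sites hold only its own jobs. Site $z_1$ holds the extra light job and one job of link 1. The other job of link 1 is in $z_2$, and so on. Thus each site holds one light and one heavy job and has its nominal weight.

Suppose that some site of this track has its heavy job first, and let $z_m$ be the one with least $m$. Then $m\ge2$. If $m$ were odd, the light job in the first slot of $z_{m-1}$ would be outer. Its inner partner would occupy the first slot of $z_m$, a contradiction. So $m$ is even. The heavy job in the second slot of $z_{m-1}$ is outer, and its inner partner occupies the first slot of $z_m$. This is possible only if $z_m=z(e,A)$ for some $A$ and the delay is 1. We then say that $A$ *serves* $e$.

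Let $A'\subseteq A$ be the set of elements served by $A$. These sets are pairwise disjoint. Each site of a spoiled track contributes at least $-2\Omega$ to $Z_2$. Hence

$$Z_2\ge-\sum_A\sum_{e\in A'}\gamma(e,A)-4\Omega T\rho.\tag{4}$$

If $A'\ne\emptyset$, all delays equal 1 from the earliest $z(e,A)$ with $e\in A'$ to the end of the switch. With nominal weights, the switch would contribute at least $\pi_A-\mu_A$ to $Z_3$, and $\pi_A$ if $A'=A$. Only sites of spoiled tracks can fall short of their nominal weight, each by at most $2\Omega$. Therefore

$$Z_3\ge\sum_{A:\,A'=A}\pi_A+\sum_{A:\,\emptyset\ne A'\ne A}(\pi_A-\mu_A)-4\Omega T\rho.\tag{5}$$

Add (3)–(5). The terms in $\rho$ cancel. A set with $\emptyset\ne A'\ne A$ contributes $\sum_{e\in A\setminus A'}\gamma(e,A)-|A|-\mu_A$, which is positive by (2). We obtain

$$Z-Z_0\ge-\sum_{A:\,A'=A}|A|.$$

The sets in this sum are disjoint. If $Z\le Z_0-|U|$, they form an exact cover. ■

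## V. Lower Bounds on Running Time

### A. Layout and Multipliers

Let the central stretch be $[0,G)$, where $G$ is a multiple of 4. Sites are placed in *banks*. A bank has $R$ *positions* of two slots each, numbered $0,\ldots,R-1$ toward the center. In a bank with integer *offset* $X\ge R$, position $i$ begins at time $-4(X-i)$ if the bank is on the left, and at $G+4(X-i)$ if it is on the right. Positions without a site are available for fillers and stops.

The tracks spiral toward the center in *rounds*. A round begins with all tracks in an *opening* bank on the right and ends with all tracks in a *closing* bank on the left. A light link takes each track from the closing bank to the same position of the next opening bank. There are two kinds of rounds.

A *plain round* joins each track's opening site to the same position of the closing bank by a link of weight $\omega_1$.

A *shift round* moves a chosen set $Q$ of tracks forward by $s$ positions. It has right banks with offsets $Y_1>Y_2>Y_3$ and left banks with offsets $X_1>X_2>X_3$. The routes and link weights are

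$$
\begin{aligned}
\text{tracks outside }Q:&\quad Y_1\xrightarrow{\omega_1}X_1\xrightarrow{\omega_0}Y_2\xrightarrow{\omega_2}X_3,\\
\text{tracks in }Q:&\quad Y_1\xrightarrow{\omega_2}X_2\xrightarrow{\omega_0}Y_3\xrightarrow{\omega_1}X_3.
\end{aligned}
$$

A track keeps its position $i$ throughout, except that a track in $Q$ ends at $i+s$. The final positions must be distinct and less than $R$. This is the only use of the third weight, and it lets tracks pass one another.

*Lemma 10:* Consider a sequence of rounds giving $T$ sites per track. Suppose that $T'$ of them are shift rounds, all with $P\le s\le3P$, where $R\le PT$. The offsets and $G$ can be computed in time polynomial in $T$, $R$, and $P$ so that multipliers satisfying (H) exist and the horizon has length $O(TR+T'TP)$.

*Proof:* Give the innermost bank on each side offset $R$. Let consecutive offsets on a side differ by $R$, except that $Y_1-Y_2=R+u$ in a shift round. The integer $u\ge0$ is chosen below for each such round.

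Put $D_0=15\Omega T$. A site in position $i$ of the first opening bank gets $h=D_0i$. The equalities in (H) determine all other multipliers. A light link preserves $h$. Across a heavy link of weight $\omega_0+v$, from right to left, $h$ increases by $v$ times the distance between the ends.

We first arrange that, in each bank,

$$h(\text{site in position }i)=H+Di+\varepsilon_i,\qquad 11\Omega T\le D\le D_0,\quad0\le\varepsilon_i\le\Omega T,\tag{6}$$

where $H$ and $D$ depend only on the bank.

A heavy link between positions $i$ of banks with offsets $Y$ and $X$ has length $G+4(X+Y)-8i$. It therefore lowers the slope $D$ by $8v$ and preserves the error $\varepsilon_i$. A track has $T/2$ heavy links, so the total decrease is at most $4\Omega T$.

In a shift round, both routes produce the same slope $D'=D-8(v_1+v_2)$. Write the closing multiplier of a track outside $Q$, with opening position $i$ and error $\varepsilon_i$, as $H'+D'i+\varepsilon_i$. Had the track been in $Q$, its multiplier would have been larger by

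$$4v_2(Y_1+X_2-Y_2-X_3)+4v_1(Y_3+X_3-s-Y_1-X_1).$$

This equals $4v_2(2R+u)-4v_1(4R+u+s)$. A track in $Q$ thus closes with multiplier $H'+D'(i+s)+\varepsilon_i+\eta$, where

$$\eta=4(v_2-v_1)u+8(v_2-2v_1)R-(D'+4v_1)s.$$

At $u=0$ we have $\eta<0$, because $D's\ge11\Omega TP\ge11\Omega R$. Choose the least integer $u$ for which $\eta\ge0$. Then $\eta<4\Omega$ and $u=O(TP)$. Since $T'\le T/4$, the accumulated error is at most $\Omega T$. This proves (6).

These choices do not depend on $G$. The largest offset $E$ is $O(TR+T'TP)$. Let $G$ be the least multiple of 4 with

$$G\ge D_0R+20\Omega E+\Delta.$$

We claim that consecutive sites $z,z'$ on the same side, with $z'$ nearer the center, satisfy

$$h(z')-h(z)\ge\Delta+\Omega\,|t(z')-t(z)|.\tag{7}$$

If they are in positions $i<i'$ of one bank, then (6) and $T\ge2$ give

$$h(z')-h(z)\ge10\Omega T(i'-i)\ge\Delta+4\Omega(i'-i).$$

Suppose that they are in different banks. Opening and closing banks are never empty, so both banks belong to one of the following lists for some round:

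- its right banks, followed by the next opening bank;
- the preceding closing bank, followed by its left banks.

For a bank in such a list, let $a$ be the sum of $v$ over the heavy links connecting any of its sites to the opening bank of the round. Along either list, $a$ takes the values $0,v_1$ in a plain round and $0,v_1,v_2,v_1+v_2$ in a shift round. These integers are strictly increasing and at most $2\Omega$. Every link has length between $G$ and $G+8E$, and multipliers within the opening bank differ by at most $D_0R$. Consequently,

$$h(z')-h(z)\ge G-D_0R-16\Omega E\ge\Delta+4\Omega E.$$

As $|t(z')-t(z)|\le4E$, this proves (7).

By (7), for $0\le v\le\Omega$, the function $h+vt$ rises by at least $\Delta$ at each step toward the center on either side. A site strictly between the ends of a link is nearer the center than the end on its own side. Hence (H) holds. The horizon has length $O(G+E)$, as required. ■

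The fillers and the stop after a span take at most $8\Omega T+3$ slots. It is therefore enough to leave $4\Omega T+2$ vacant positions after each span.

### B. Two Weights

*Theorem 11:* Fix two distinct nonnegative integer weights, and let $\omega$ be the smallest positive one. Restrict WCT to these weights, integer dates, and $p_j=2\omega$ for all $j$. The problem is strongly NP-hard and has no $2^{o(\sqrt n)}$ algorithm under ETH. In particular, this holds for $p_j=2$ with weights $\{0,1\}$ or $\{1,2\}$.

*Proof:* Start from Proposition 8. Put the tracks in positions $0,\ldots,|U|-1$. Use one plain round for each $A\in\mathcal A$, followed by $\Omega|U|+1$ further plain rounds. Then $T=O(N)$. Take $R=|U|+4\Omega T+2$.

The sites $z(e,A)$ are those in the closing bank of the round of $A$. The span of $A$ extends from the earliest of them to position $|U|-1$, and enough vacant positions follow. We have $\mu_A\le2\Omega|U|$, while the final rounds give $\gamma(e,A)\ge4(\Omega|U|+1)$. Thus (2) holds.

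Lemma 10, with $P=R$ and $T'=0$, yields an instance satisfying (H). Its number of jobs and its dates are $O(N^2)$. Lemma 9 and Proposition 8 now give both assertions. ■

### C. Three Weights

*Theorem 12:* Fix three distinct nonnegative integer weights, and let $\omega$ be the smallest positive one. Restrict WCT to these weights, integer dates, and $p_j=2\omega$ for all $j$. The problem is strongly NP-hard and has no $2^{o(n/\log^3 n)}$ algorithm under ETH. In particular, this holds for $p_j=2$ with weights $\{1,2,3\}$.

*Proof:* We use the rearrangeability of the Beneš network [3]. For $P=2^\ell$, every permutation of $\{0,\ldots,P-1\}$ is a product of $2\ell-1$ layers, computable in polynomial time. Each layer has a designated bit $b$ and exchanges some pairs of numbers that differ only in that bit.

Three shift rounds carry out one layer. Suppose that the tracks occupy positions in $[\beta,\beta+P)$. Shift the tracks that the layer moves up by $2P+2^b$. Then shift those that it moves down by $2P-2^b$, and finally the others by $2P$. All three amounts lie in $[P,3P]$. The destinations are distinct and lie in $[\beta+2P,\beta+3P)$, so no collision occurs. This interval is the range of positions for the next layer.

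In an instance from Proposition 8, each set meets at most 24 others. Color the sets with 25 colors so that sets of one color are disjoint. We use one permutation per color, followed by $4\Omega+1$ plain rounds at the end. The number of layers and the number of sites per track are

$$L=25(2\ell-1),\qquad T=12L+2(4\Omega+1).$$

Choose the least $\ell\ge1$ with $P=2^\ell\ge|U|(4\Omega T+6)$. Then $T=O(\log N)$ and $P=O(N\log N)$. Start the tracks in $[0,P)$ and take $R=(2L+1)P\le PT$.

A range of $P$ positions contains $|U|$ disjoint blocks of $4\Omega T+6$ positions. Choose the permutation for a color so that the tracks of each set $A$ of that color arrive in the first $|A|$ positions of a block of their own. Send every other track to a separate block. In the last closing bank of this permutation, those $|A|$ sites are the sites $z(e,A)$ and form the span of $A$. At least $4\Omega T+2$ vacant positions follow them.

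Here $\mu_A\le8\Omega$, while the final rounds give $\gamma(e,A)\ge16\Omega+4$. Thus (2) holds. By Lemma 10, (H) can be satisfied with $n=O(PT^2)=O(N\log^3N)$ jobs and dates of the same order. Lemma 9 proves strong NP-hardness. A $2^{o(n/\log^3n)}$ algorithm would solve exact cover in $2^{o(N)}$ time, which Proposition 8 excludes under ETH. ■

## VI. Discussion and Future Research

For a fixed number of types, WCT passes through three regimes as the number of nested types grows. Each nested type adds one tree to the path of the schedule. With one tree, the graph decomposes along cuts of constant size. With two, it is still planar. With three, the instance can route arbitrary permutations at polylogarithmic overhead. Under ETH, our bounds determine the worst-case exponent up to a factor $O(\log n)$ for two types and $O(\log^3n)$ for three.

The proof of Theorem 6 uses little about the objective. It applies unchanged when each type has its own nondecreasing cost function of the completion time, provided that these functions can be evaluated in polynomial time.

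Two questions remain open. The first is whether two types can be sequenced in $2^{O(\sqrt n)}$ time. The second is whether the description of partial schedules by boxes can strengthen node elimination in a branch-and-bound algorithm such as that of [13].

## References

[1] P. Baptiste, "Polynomial time algorithms for minimizing the weighted number of late jobs on a single machine with equal processing times," *J. Sched.*, vol. 2, pp. 245–252, 1999.

[2] P. Baptiste, "Scheduling equal-length jobs on identical parallel machines," *Discr. Appl. Math.*, vol. 103, pp. 21–32, 2000.

[3] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. New York: Academic, 1965.

[4] J. Elffers and M. de Weerdt, "Scheduling with two non-unit task lengths is NP-complete," arXiv:1412.3095, 2014.

[5] Z. Galil, R. Kannan, and E. Szemerédi, "On 3-pushdown graphs with large separators," *Combinatorica*, vol. 9, pp. 9–19, 1989.

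[6] M. R. Garey, D. S. Johnson, B. B. Simons, and R. E. Tarjan, "Scheduling unit-time tasks with arbitrary release times and deadlines," *SIAM J. Comput.*, vol. 10, pp. 256–269, 1981.

[7] S. Gélinas and F. Soumis, "A dynamic programming algorithm for single machine scheduling with ready times," *Ann. Oper. Res.*, vol. 69, pp. 135–156, 1997.

[8] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, pp. 512–530, 2001.

[9] S. A. Kravchenko and F. Werner, "Parallel machine problems with equal processing times: A survey," *J. Sched.*, vol. 14, pp. 435–444, 2011.

[10] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, pp. 177–189, 1979.

[11] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, pp. 615–627, 1980.

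[12] J. Nederlof, C. M. F. Swennenhuis, and K. Węgrzycki, "A subexponential time algorithm for makespan scheduling of unit jobs with precedence constraints," arXiv:2312.03495, 2023.

[13] Y. Pan and L. Shi, "Dual constrained single machine sequencing to minimize total weighted completion time," *IEEE Trans. Autom. Sci. Eng.*, 2005, doi: 10.1109/TASE.2005.853474.

[14] J. Sgall, "Open problems in throughput scheduling," in *Proc. Eur. Symp. Algorithms*, 2012.

[15] L. Shang, "Exact algorithms with worst-case guarantee for scheduling: From theory to practice," Ph.D. dissertation, arXiv:1712.02103, 2017.

[16] B. Simons, "Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines," *SIAM J. Comput.*, vol. 12, pp. 294–299, 1983.

[17] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discr. Appl. Math.*, vol. 8, pp. 85–89, 1984.

[18] J. Vuillemin, "A unifying look at data structures," *Commun. ACM*, vol. 23, pp. 229–239, 1980.
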